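\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amsfonts, amssymb}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\med}{med}

\begin{document}
\title{Optimal approximation by deep ReLU networks\\ with $W^{1-\delta}$ adversarial faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniform approximation of $r$-H\"older functions on $[0,1]^d$ by ReLU networks with $W$ unrestricted real weights and with skip connections, whose value is read as the median of several output units. We prove that for every fixed $\delta>0$ the optimal fault-free error $O(W^{-2r/d})$ can be attained even if an adversary overwrites any $W^{1-\delta}$ weights or neurons. This is impossible for a fixed positive fraction of the weights, and it is impossible without skip connections. For networks with a single linear output, in which any $k$ weights may be set to zero, we show that the optimal error lies between constant multiples of $W^{-2r/d}+k/W$ and $W^{-2r/d}+k/W^{1-\delta}$.

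\medskip
\noindent
{\bf Keywords: } Deep neural networks; Discontinuous weight selection; Fault tolerance; Expander codes
\end{abstract}

\section{Introduction}

Deep networks approximate smooth functions faster than their number of parameters suggests. Fix a dimension $d$ and a smoothness $r>0$. Let $B$ be the set of functions on $[0,1]^d$ whose derivatives of orders $0,\ldots,\lceil r\rceil-1$ are bounded by 1, and whose derivatives of order $\lceil r\rceil-1$ are H\"older with exponent $r+1-\lceil r\rceil$ and constant 1. If the $W$ parameters of a model are selected continuously in $f\in B$, the worst-case uniform error is at least of order $W^{-r/d}$ \cite{dhm}. Yarotsky \cite{y17b} showed, for $r=d=1$, that discontinuous selection lets a fixed ReLU architecture beat this bound by a logarithmic factor. The full advantage turned out to be a doubling of the exponent:

\begin{theor}[\cite{y18,yz,lsyz,siegel}]\label{th:known}
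The best worst-case uniform error on $B$ that a ReLU architecture with $W$ weights can attain is of order $W^{-2r/d}$.
\end{theor}

The case $r\le1$ is in \cite{y18}; the general case is in \cite{yz,lsyz} up to logarithms and in \cite{siegel} without them. The upper bounds rest on bit extraction \cite{bmm}. The network stores about $W$ numbers with about $W$ binary digits each, looks up one of them, and decodes it in a chain of about $W$ consecutive operations.

Such a network is as fragile as it can be. A single wrong value in the chain ruins the rest of the computation, and the size budget allows only a bounded number of copies of the chain. The usual remedy against $k$ faults, voting among $2k+1$ replicas, degrades the error to $(W/k)^{-2r/d}$. For $k\gg\sqrt W$ this is worse than the continuous rate. One may therefore suspect that the advantage of discontinuous selection is obtained by giving up all redundancy. We show that it is not.

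By an \emph{architecture} we mean a directed acyclic graph with $d$ input units and one or more output units. A hidden unit computes $\sigma(\sum_i w_ix_i+h)$, where $\sigma(x)=\max(0,x)$, and an output unit computes $\sum_iw_ix_i+h$. The number of \emph{weights} counts all the $w_i$ and $h$; they are arbitrary real numbers. In a \emph{run with $k$ faults}, at most $k$ non-input units return arbitrary real numbers in place of their prescribed values. The faulty units and their values may depend on the network and on the input. This includes overwriting any $k$ weights. Since a single output unit could itself be faulty, the value of the network is defined as the median of its outputs (the lower median, if their number is even). This parameter-free readout is the only operation assumed reliable. Put
$$
E(W,k)=\inf_{\substack{\text{architectures with}\\ \text{at most $W$ weights}}}\ \sup_{f\in B}\ \inf_{\text{weights}}\ \sup_{x\in[0,1]^d}\ \sup_{\substack{\text{runs at $x$}\\ \text{with $k$ faults}}}\big|f(x)-\text{value of the run}\big|.
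$$
Our main result says that an almost linear number of faults costs only a constant factor.

\begin{theor}\label{th:main}
For every $\delta\in(0,1)$ there are $C$ and $W_0$, depending only on $r,d,\delta$, such that
$$E(W,k)\le CW^{-2r/d}\qquad\text{for all } W\ge W_0 \text{ and } k\le W^{1-\delta}.$$
\end{theor}

Under replication the costs of accuracy and of reliability multiply. By Theorem \ref{th:main}, they essentially add.

\begin{corol}\label{cor}
Let $0<\epsilon\le1$ and $\delta>0$. The least $W$ with $E(W,k)\le\epsilon$ satisfies
$$c\big(\epsilon^{-d/(2r)}+k\big)\le W\le C\big(\epsilon^{-d/(2r)}+k^{1+\delta}\big),$$
where $c=c(r,d)>0$ and $C=C(r,d,\delta)$.
\end{corol}

Two features of Theorem \ref{th:main} cannot be removed. Call an architecture \emph{layered} if its connections join only consecutive layers and all outputs lie in the last layer, as in \cite{y17b}. Define $E_{\rm lay}$ like $E$, using only layered architectures.

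\begin{theor}\label{th:lower}
For $W\ge2$ and $0\le k\le W$, with some $c=c(r,d)>0$,
$$E(W,k)\ge c\big(W^{2-k/W}\ln W\big)^{-r/d},\qquad E_{\rm lay}(W,k)\ge c\Big(\frac{W^2\ln W}{k+1}\Big)^{-r/d}.$$
\end{theor}

Thus a fixed positive fraction of faults lowers the exponent, and the order $W^{-2r/d}$ is already lost when $k\ge 2W\ln\ln W/\ln W$. We do not locate the exact threshold between this value and the range of Theorem \ref{th:main}. As an illustration, take $r=d=1$ and $k=W^{0.9}$. Replication gives the exponent $0.2$, no layered network has an exponent above $1.1$, and Theorem \ref{th:main} gives the exponent $2$.

If weights can only be deleted, the median is not needed. Define $E_{\rm del}(W,k)$ like $E(W,k)$, but for architectures with a single output unit and for an adversary that sets at most $k$ weights to zero.

\begin{theor}\label{th:del}
For every $\delta\in(0,1)$ there are $c,C,W_0>0$, depending only on $r,d,\delta$, such that for $W\ge W_0$ and $0\le k\le W$
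$$c\Big(W^{-2r/d}+\frac kW\Big)\le E_{\rm del}(W,k)\le C\Big(W^{-2r/d}+\frac{k}{W^{1-\delta}}\Big).$$
\end{theor}

These results concern errors that are sparse but arbitrary. The intact weights are exact and some of them are very large. We make no claim about noise that affects all weights at once.

Reliable computation with unreliable gates goes back to von Neumann \cite{vn}, who also represented the output by a bundle of wires. Pippenger \cite{pip} proved that under random faults almost all Boolean functions need only constant redundancy. Theorem \ref{th:main} is an analogue of this for real functions and worst-case faults. G\'al and Szegedy \cite{gs} studied Boolean circuits with a fraction of adversarial faults in each layer and related them to proof checking. For neural networks, replication is analyzed in \cite{pk} and the propagation of neuron failures in \cite{emg}. Under random dropout, universality is proved in \cite{manita}, and Sobolev rates, including an obstruction caused by the output layer, are studied in \cite{yao}. We know of no earlier construction that keeps the rate of Theorem \ref{th:known} under an unbounded number of adversarial faults.

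Section \ref{sec:main} proves Theorem \ref{th:main}, and Section \ref{sec:rest} proves the other statements. We borrow expander codes from \cite{ss}, the line-by-line processing of encoded arrays from \cite{spielman}, the idea of a hierarchy of repairs from \cite{gacs}, and the cache of functions from \cite{y17b}. The main new ingredient is a fault-tolerant network of size $O(m)$ for the integer part of an $m$-bit number (Lemmas \ref{l:ver} and \ref{l:prov}).

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

We cannot afford to repeat the whole decoding chain, so we repeat only the segments that went wrong. Each segment is decoded by a smaller network of the same kind, which tolerates fewer faults and is not trusted. It must supply a certificate that its answer is an integer. An integer that lies in $(z-1,z]$ is necessarily $\lfloor z\rfloor$, so such a certificate is enough to check the answer. Forging a certificate will take more faults than the adversary has, and spoiling an attempt will take a noticeable share of them.

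There is one more obstacle. A ReLU network is continuous, so the adversary can steer any test to a value between ``accept'' and ``reject''; this is the phenomenon of metastability \cite{marino}. We therefore keep intervals known to contain the correct values, and we relax the acceptance threshold after every attempt. An undecided test then counts as progress.

The proof has six steps. Steps 1 and 2 provide tools. Step 3 verifies certificates and Step 4 produces them. Step 5 builds a fault-tolerant memory, and Step 6 stores an approximation of $f$ in it.

\paragraph{Step 1: Elementary modules.}
Fix an integer $s\ge1$ with $4/(s+3)<\delta$. Let $q\ge32$ be a power of two, to be chosen at the end, and put $Q=2q$. Constants in $O(\cdot)$ and $\asymp$ may depend on $r,d,s$.

We allow hidden units without activation. Each can be replaced by two ReLU units using $u=\sigma(u)-\sigma(-u)$. This multiplies the number of weights by at most 4, and a fault in the pair amounts to a fault in the original unit.

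Our networks are assembled from \emph{modules} with disjoint sets of units. If a module contains a fault, we assume nothing about its outputs. The letter $\varphi$ denotes the number of faults in the network under discussion, and \emph{size} means the number of weights.

Minima, maxima and absolute values have size $O(1)$. By sorting, any order statistic of $D$ numbers has size $O(D^2)$. If more than half of the numbers lie in an interval, so does their median.

\begin{lemma}\label{l:elem}
The following can be computed by networks without faults.
\begin{enumerate}
\item[(a)] For any $\gamma\in(0,1)$, with size $O(m)$: the integer $N\in[0,2^m)$ and its binary digits, from any $z\in[N,N+1-\gamma]$.
\item[(b)] With size $O(m)$: the function $\Delta_m(z)=\dist(z,\{0,1,\ldots,2^m-1\})$ on $\mathbb R$.
\item[(c)] With size $O(n)$: the $a$-th of $n$ numbers from a known bounded range, given the binary digits of $a$.
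\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $i=m-1,\ldots,0$, the next digit is $\min(1,\sigma(1+(z-2^i)/\gamma))$; subtract $2^i$ times this digit from $z$. (b) Use $\Delta_m(z)=\Delta_{m-1}(\min(z,2^m-1-z))$ and $\Delta_0(z)=|z|$. (c) If $|u|,|v|\le R$, then $\max(u-2Rt,\,v-2R(1-t))$ equals $u$ for $t=0$ and $v$ for $t=1$. Arrange such gates in a binary tree.
\end{proof}

Copies of a module will communicate through a standard sampler.

\begin{lemma}\label{l:samp}
For all $K_0,K\ge1$ there are $K$ lists of elements of $\{1,\ldots,K_0\}$, of a common length $D=O(1+K_0/K)$, with the following property. For every $Y\subset\{1,\ldots,K_0\}$, in all but at most $K/100$ lists the fraction of entries belonging to $Y$ is within $1/20$ of $|Y|/K_0$.
\end{lemma}
\begin{proof}
Choose all entries independently and uniformly. By Hoeffding's inequality, a given list fails for a given $Y$ with probability at most $p=2e^{-D/200}$. The property therefore fails with probability at most $2^{K_0}2^Kp^{K/100}$. This is less than 1 when $D$ is a large multiple of $1+K_0/K$.
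\end{proof}

\paragraph{Step 2: A code that preserves integrality.}
Call a pair $(y,e)\in\mathbb R^2$ \emph{sound} if $\dist(y,\mathbb Z)\le e$.

\begin{lemma}\label{l:code}
There is an absolute constant $A\ge2$ with the following property. There exist an integer $Q\times q$ matrix $G$ with entries of modulus at most $2^{q^2}$, an integer matrix $U$ with $UG=I$, and a network of size $O(q^3)$, called the \emph{corrector}, that maps $Q$ pairs to $Q$ pairs and satisfies the following when it has no faults.
\begin{enumerate}
\item[(a)] Let $y\in\mathbb R^q$. If the $i$-th input equals $((Gy)_i,0)$ for all but at most $2Q/A$ indices $i$, then the $i$-th output equals $((Gy)_i,0)$ for all $i$.
\item[(b)] If all but at most $2Q/A$ inputs are sound, then all outputs are sound.
\end{enumerate}
\end{lemma}

In (b) the input need not be close to any codeword.

\begin{proof}
Assign each of $Q$ coordinates to 32 of $q$ \emph{checks}, in such a way that any $u\le4Q/A$ coordinates meet at least $30u$ checks. A random assignment does this with positive probability. Indeed, the probability of a violation by some set of size $u$ is at most
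$$\binom Qu2^{32u}\Big(\frac{32u}{q}\Big)^{2u}\le\Big(\frac{2^{45}u}{q}\Big)^u,$$
and the sum over $1\le u\le4Q/A$ is less than 1 for large $A$.

Let $H$ be the $q\times Q$ incidence matrix and $\Lambda=\mathbb Z^Q\cap\ker H$. This lattice has rank at least $q$. By Cramer's rule, $\ker H$ has a basis of integer vectors with entries of modulus at most $q!$. By the Hermite normal form, $\Lambda$ has a basis consisting of combinations of these vectors with coefficients in $[0,1]$. Its entries have modulus at most $Q\,q!\le2^{q^2}$. Take $q$ vectors of this basis as the columns of $G$. Since $\mathbb Z^Q/\Lambda$ is torsion-free, the basis extends to a basis of $\mathbb Z^Q$, and this yields $U$.

One round of the corrector acts on pairs $(y_i,e_i)$ as follows. For every check $c$ containing $i$, put
$$y_{ic}=-\sum_{i'\in c\setminus\{i\}}y_{i'},\qquad e_{ic}=\sum_{i'\in c\setminus\{i\}}e_{i'}.$$
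The new $i$-th pair is
$$y_i'=\med_{c\ni i}y_{ic},\qquad e_i'=\med_{c\ni i}\big(e_{ic}+|y_{ic}-y_i'|\big).$$
Let $S$ be the set of exceptional indices in (a) or in (b). Let $S'$ be the set of those $i$ for which at least 16 of the checks containing $i$ meet $S\setminus\{i\}$. Take $i\notin S'$. In case (a), more than half of the pairs $(y_{ic},e_{ic})$ equal $((Gy)_i,0)$, because $HG=0$; hence so does $(y'_i,e'_i)$. In case (b), more than half of these pairs are sound. For each of them $e_{ic}+|y_{ic}-y'_i|\ge\dist(y'_i,\mathbb Z)$, so $(y_i',e_i')$ is sound. In both cases the new exceptional set lies in $S'$.

We claim that $|S'|\le|S|/2$. This is clear if $S$ is empty. Otherwise suppose the claim fails, choose $S''\subset S'$ with $|S|/2<|S''|\le|S|$, and put $Z=S\cup S''$. Then $|Z|\le2|S|\le4Q/A$. More than $8|S|$ of the $32|Z|$ incidences of $Z$ belong to checks containing at least two elements of $Z$. Hence $Z$ meets fewer than $32|Z|-4|S|\le30|Z|$ checks, a contradiction.

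So $\log_2Q+1$ rounds, each of size $O(q^2)$, remove all exceptions.
\end{proof}

\paragraph{Step 3: Verification of certificates.}
For $j=0,\ldots,s$ put
$$m_j=q^3(q/2)^j.$$
We define recursively when a vector in $\mathbb R^{Q^j}$ is a \emph{$j$-certificate} of an integer $N\in[0,2^{m_j})$. The only $0$-certificate of $N$ is $N$ itself. For $N\in[0,2^{m_{j+1}})$, write
\begin{equation}\label{eq:digits}
N=\sum_{t=1}^qy_tb^{q-t},\qquad b=2^{m_j/2},\qquad y_t\in\{0,\ldots,b-1\},
\end{equation}
and put
$$c_i(N)=(Gy)_i+2^{m_j-1},\qquad i=1,\ldots,Q.$$
Since $|(Gy)_i|<q2^{q^2}b\le2^{m_j-1}$, these integers lie in $[0,2^{m_j})$. A $(j+1)$-certificate of $N$ consists of $Q$ blocks in $\mathbb R^{Q^j}$ such that, for all but at most $Q/A$ indices $i$, the $i$-th block is a $j$-certificate of $c_i(N)$.

\begin{lemma}\label{l:ver}
For $0\le j\le s$ there is a network $V_j$ of size $O(Q^jq^3)$ that maps $\mathbb R^{Q^j}$ to $Q^j$ pairs and has the following properties in every run with $\varphi$ faults.
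\begin{enumerate}
\item[(a)] For any input, at most $A^j\varphi$ output pairs are not sound.
\item[(b)] If the input is a $j$-certificate of $N$, at most $A^j\varphi$ output pairs differ from $(N,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $V_0(z)=(z,\Delta_{m_0}(z))$. The network $V_{j+1}$ first applies a separate copy of $V_j$ to each of the $Q$ blocks. For $\lambda=1,\ldots,Q^j$, call the list of the $\lambda$-th outputs of these copies a \emph{line}. To each line we attach $Q$ identical modules. Such a module subtracts $2^{m_j-1}$ from the first components, applies the corrector to obtain pairs $(z_i,e_i)$, and returns
$$\Big(\sum_i\alpha_iz_i,\ \sum_i|\alpha_i|e_i\Big),\qquad\text{where }(\alpha_1,\ldots,\alpha_Q)=(b^{q-1},\ldots,b,1)\,U.$$
The size bound follows by induction.

Suppose that $\varphi'$ faults lie in the copies of $V_j$ and $\varphi''$ in the last modules. To prove (b), consider only the blocks that are certificates of the corresponding $c_i(N)$. Together they produce at most $A^j\varphi'$ wrong pairs. So at most $A^{j+1}\varphi'/Q$ lines contain more than $Q/A$ of these wrong pairs. Every other line contains at most $2Q/A$ wrong pairs in total. By Lemma \ref{l:code}(a) and $UG=I$, a faultless module attached to such a line returns $(N,0)$. The number of wrong outputs is thus at most
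\begin{equation}\label{eq:count}
Q\cdot A^{j+1}\varphi'/Q+\varphi''\le A^{j+1}\varphi.
\end{equation}
For (a), apply the same count to the unsound pairs from all blocks, and use Lemma \ref{l:code}(b) and the integrality of the $\alpha_i$.
\end{proof}

\paragraph{Step 4: Production of certificates.}
Put
$$\kappa=\frac1{100A},\qquad k_j=\kappa^jQ^{j-1}.$$

\begin{lemma}\label{l:prov}
For $0\le j\le s$ and $\gamma\in(0,\frac12]$ there is a network $P_{j,\gamma}$ with $Q^j$ inputs and $Q^j$ outputs, of size $O(Q^jq^3)$ uniformly in $\gamma$, with the following property. If at least $3/5$ of the inputs lie in $[N+\gamma,N+1-\gamma]$ for an integer $N\in[0,2^{m_j})$, and there are fewer than $k_j$ faults, then the output is a $j$-certificate of $N$.
\end{lemma}
\begin{proof}
For $j=0$ there is one input and no fault, and Lemma \ref{l:elem}(a) applies. We pass from $j$ to $j+1$.

Put $K=Q^j$, and assume that there are $\varphi<k_{j+1}$ faults. Then
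\begin{equation}\label{eq:few}
\varphi\le A^j\varphi<K/100.
\end{equation}
We will use several disjoint networks $P_{j,\cdot}$. Call one of them \emph{spoiled} if it contains at least $k_j$ faults. Then
\begin{equation}\label{eq:spoiled}
\text{the number of spoiled networks is less than }k_{j+1}/k_j=\kappa Q\le Q/A\le q.
\end{equation}
With $b$ and $y_t$ as in \eqref{eq:digits}, let $N_t=\lfloor N/b^{q-t}\rfloor$. Thus $N_0=0$ and $N_t=bN_{t-1}+y_t$. Put $\gamma'=\gamma b^{-q}$.

\medskip\noindent\emph{Initialization.}
The computation is conducted by $K$ parallel \emph{lanes}, each a sequence of modules. A lane first computes the median $z$ of its sample of the $QK$ inputs, the samples being given by Lemma \ref{l:samp}. Call the lane \emph{informed} if $z\in[N+\gamma,N+1-\gamma]$. By Lemma \ref{l:samp} and \eqref{eq:few}, at least $98\%$ of the lanes are informed. In an informed lane,
\begin{equation}\label{eq:zeta}
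\zeta_t:=z/b^{q-t}\in[N_t+\gamma',N_t+1-\gamma'],\qquad t=1,\ldots,q.
\end{equation}
Hence the interval $J_t=[\zeta_t-1,\zeta_t]$ contains $N_t$. Any other integer $n$ is at distance at least $|n-N_t|-1+\gamma'$ from it, so that
\begin{equation}\label{eq:int}
|n-N_t|\le\dist(n,J_t)/\gamma'\qquad\text{for all }n\in\mathbb Z.
\end{equation}

The \emph{state} of a lane consists of numbers $l_t,u_t$ for $t=1,\ldots,q$; we always set $l_0=u_0=0$. A state is \emph{$(a,\theta)$-good} if
$$l_t\le N_t\le u_t\ \text{ for all }t,\qquad u_t-l_t\le\theta\ \text{ for }t\le a.$$
Let $I(a,\theta)$ be the assertion that at least $97\%$ of the lanes have $(a,\theta)$-good states. We use the increasing thresholds
$$\theta_\rho=(12b/\gamma')^\rho\,\theta_0,\qquad\rho=0,\ldots,2q,$$
where $\theta_0>0$ is so small that
\begin{equation}\label{eq:theta}
q2^{q^2}b\,\theta_{2q}\le\gamma'/2.
\end{equation}
The initial states are the constants $l_t=0$, $u_t=b^t$, built into the modules that use them. So $I(0,\theta_0)$ holds.

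\medskip\noindent\emph{A round.}
For $\rho=0,\ldots,2q-1$ we perform the following four operations, with $\theta=\theta_\rho$ and with new modules each time.
\begin{enumerate}
\item \emph{Request.} Each lane computes
$$o_t=\min\Big(1,\sigma\Big(2-\frac{u_t-l_t}\theta\Big)\Big),\qquad g_t=\min(o_1,\ldots,o_{t-1},1-o_t),$$
and issues the number
\begin{equation}\label{eq:req}
\max_{1\le t\le q}\min(\zeta_t-bl_{t-1},\ bg_t).
\end{equation}
\item \emph{Answer.} The $K$ requests pass through a copy of $P_{j,\gamma'/2}$ and then through a copy of $V_j$. Each lane receives its own output pair $(y,e)$.
\item \emph{Update.} For all $t$ simultaneously, the lane computes
$$v_t=bl_{t-1}+y,\qquad e_t=b(u_{t-1}-l_{t-1})+e,\qquad h_t=\frac{2e_t+\dist(v_t,J_t)}{\gamma'},$$
and replaces $l_t$ by $\max(l_t,v_t-h_t)$ and $u_t$ by $\min(u_t,v_t+h_t)$.
\item \emph{Exchange.} Each lane reads the updated states of $D=O(1)$ lanes, given by Lemma \ref{l:samp} with $K_0=K$. Its new $u_t$ is the $\lceil D/5\rceil$-th smallest of the values $u_t$ it has read. Its new $l_t$ is the $\lceil D/5\rceil$-th largest of the values $l_t$.
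\end{enumerate}

We claim that \emph{if $I(a,\theta_\rho)$ holds before the round, then $I(a,\theta_{\rho+1})$ holds after it; and if moreover $a<q$ and the network $P_{j,\gamma'/2}$ of this round is not spoiled, then $I(a+1,\theta_{\rho+1})$ holds after it.}

Call a lane \emph{regular} in this round if it is informed, its state is $(a,\theta)$-good, its request and update modules have no faults, and the pair it receives is sound. By \eqref{eq:few} and Lemma \ref{l:ver}(a), at most $(2+3+1+1)\%=7\%$ of the lanes are irregular. This is true whether or not $P_{j,\gamma'/2}$ is spoiled.

The updated state of a regular lane is still $(a,\theta)$-good. Indeed, take an integer $n_0$ with $|y-n_0|\le e$ and put $n=bN_{t-1}+n_0$. Then $|v_t-n|\le e_t$, and \eqref{eq:int} gives
$$|v_t-N_t|\le e_t+\frac{e_t+\dist(v_t,J_t)}{\gamma'}\le h_t.$$
So the update only shrinks the intervals $[l_t,u_t]$ and keeps $N_t$ inside them.

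Next, the exchange has the following effect:
\begin{equation}\label{eq:spread}
\begin{gathered}
\text{if at least $K/4$ lanes have $(a',\theta')$-good updated states,}\\
\text{then $I(a',2\theta')$ holds after the round.}
\end{gathered}
\end{equation}
To see this, apply Lemma \ref{l:samp} to the set of these lanes and to the set of irregular lanes. With \eqref{eq:few}, it shows that at least $97\%$ of the lanes have a faultless exchange module, read at least $\lceil D/5\rceil$ states that are $(a',\theta')$-good, and read at most $0.12D$ irregular states. For such a lane the last property gives $l_t\le N_t\le u_t$ for all $t$. The preceding one gives $u_t\le N_t+\theta'$ and $l_t\ge N_t-\theta'$ for $t\le a'$. This proves \eqref{eq:spread}.

The first half of the claim follows by applying \eqref{eq:spread} to the regular lanes. For the second half we distinguish two cases, according to the states before the update.
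\begin{enumerate}
\item At least $K/4$ regular lanes have $u_{a+1}-l_{a+1}\le2\theta$. Their updated states are $(a+1,2\theta)$-good. Since $4\theta\le\theta_{\rho+1}$, the assertion follows from \eqref{eq:spread}.
\item Otherwise at least $68\%$ of the lanes are regular and have $u_{a+1}-l_{a+1}>2\theta$. In these lanes $g_{a+1}=1$ and all other $g_t$ vanish. By \eqref{eq:zeta} and \eqref{eq:theta},
$$\zeta_{a+1}-bl_a=(\zeta_{a+1}-bN_a)+b(N_a-l_a)\in\Big[y_{a+1}+\frac{\gamma'}2,\ y_{a+1}+1-\frac{\gamma'}2\Big].$$
This number lies in $(0,b)$, so it equals the request \eqref{eq:req}. By the induction hypothesis, $P_{j,\gamma'/2}$ returns a $j$-certificate of $y_{a+1}$. By Lemma \ref{l:ver}(b) and \eqref{eq:few}, at least $92\%$ of the lanes are regular and receive the pair $(y_{a+1},0)$. In each of them
$$\dist(v_{a+1},J_{a+1})\le|v_{a+1}-N_{a+1}|\le e_{a+1}\le b\theta,$$
so $h_{a+1}\le3b\theta/\gamma'$. Their updated states are therefore $(a+1,6b\theta/\gamma')$-good, and \eqref{eq:spread} gives $I(a+1,\theta_{\rho+1})$.
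\end{enumerate}
The claim is proved. By \eqref{eq:spoiled}, at least $q$ of the $2q$ rounds have an unspoiled network. Hence $I(q,\theta_{2q})$ holds after the last round.

\medskip\noindent\emph{Output.}
Each lane forms $\widetilde y_t=l_t-bl_{t-1}$ for $t=1,\ldots,q$. For $i=1,\ldots,Q$, it sends the number $(G\widetilde y)_i+2^{m_j-1}+\frac12$ to the $i$-th of $Q$ new copies of $P_{j,1/4}$. At least $96\%$ of the lanes do this without a fault and from a $(q,\theta_{2q})$-good state. In these lanes $|\widetilde y_t-y_t|\le b\theta_{2q}$, so by \eqref{eq:theta} the number sent is within $\frac14$ of $c_i(N)+\frac12$. Therefore the $i$-th copy, unless spoiled, returns a $j$-certificate of $c_i(N)$. By \eqref{eq:spoiled}, the $Q$ outputs together form a $(j+1)$-certificate of $N$.

Finally, each lane has size $O(q^2)$: its first and last modules have size $O(q^2)$, and each round adds $O(q)$ when running minima are used for the $g_t$. Apart from the lanes, we have used $2Q$ networks $P_{j,\cdot}$ and $Q$ networks $V_j$. Since $j<s$, the total size is $O(Q^{j+1}q^3)$.
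\end{proof}

Let $F_\gamma$ be $P_{s,\gamma}$ followed by $V_s$, with only the first components of the output pairs retained. It has size $O(q^{s+3})$. Under the hypotheses of Lemma \ref{l:prov} with $j=s$, all but at most $A^s\varphi$ of its $Q^s$ outputs equal $N$ exactly.

\paragraph{Step 5: A fault-tolerant memory.}
From now on let
$$M=q^{s+3},\qquad K=Q^s.$$
Then $m_s=2^{-s}M$ and $A^sk_s\le K/100$. We store about $M^2$ bits in a network of size $O(M)$.

\begin{lemma}\label{l:mem}
Let $\beta\le q$ be a power of two and let $n\beta\le Mm_s$. Let $\Omega\subset[0,1]^d$, and let $a:\Omega\to\{0,\ldots,n-1\}$ be a map whose binary digits are computed on $\Omega$ by a network of size $O(q^3)$. Then there is an architecture of size $O(M)$ with $K$ outputs and the following property. For any integers $R_0,\ldots,R_{n-1}\in[0,2^\beta)$, the weights can be chosen so that in every run at $x\in\Omega$ with $\varphi<k_s$ faults, at most $A^s\varphi$ outputs differ from $R_{a(x)}$.
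\end{lemma}
\begin{proof}
Put $p=m_s/\beta$, which is a power of two, and write $a(x)=up+\iota$ with $0\le u<M$ and $0\le\iota<p$. Every module that needs $u$ or $\iota$ computes it from $x$ by itself. Padding with zeros, pack the records into the words
$$w_v=\sum_{i=0}^{p-1}R_{vp+i}2^{\beta i}<2^{m_s},\qquad v=0,\ldots,M-1.$$

We first retrieve $w_u$. By induction on $j\le s$ we construct a network $S_j$ of size $O(Q^jq^3)$ that stores any real numbers $w'_v$, $0\le v<q^{j+3}$, and returns the one with index $u\bmod q^{j+3}$ at all but at most $A^j\varphi$ of its $Q^j$ outputs. Lemma \ref{l:elem}(c) gives $S_0$. For $S_{j+1}$, form the vectors
$$y^{(v)}=(w'_{v+tq^{j+3}})_{t=0}^{q-1},\qquad0\le v<q^{j+3},$$
and let the $i$-th of $Q$ copies of $S_j$ store the numbers $(Gy^{(v)})_i$. Group the outputs into lines as in Lemma \ref{l:ver}, and attach $Q$ modules to each line. Such a module applies the corrector (with second components zero), multiplies the first components by $U$, and selects the coordinate $t=\lfloor u/q^{j+3}\rfloor\bmod q$. Lemma \ref{l:code}(a) and the count \eqref{eq:count} complete the induction.

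Store the words $w_v$ in $S_s$. To each output of $S_s$ attach a module that turns $w_u$ into
$$z=(w_u+\tfrac12)2^{-\beta\iota},\qquad z'=2^{-\beta}z.$$
This takes one selection for each binary digit of $\iota$. The numbers $z,z'$ lie in $(0,2^{m_s})$, are at distance at least $\gamma=2^{-m_s-1}$ from $\mathbb Z$, and satisfy
$$R_{a(x)}=\lfloor z\rfloor-2^\beta\lfloor z'\rfloor.$$
At most $A^s\varphi<K/100$ of the $K$ modules give wrong values. Feed the copies of $z$ to one network $F_\gamma$ and the copies of $z'$ to another, and form the above difference separately for each of the $K$ output positions. A fault in one of the networks $F_\gamma$ accounts for at most $A^s$ wrong outputs, and a fault in a last unit for at most one.
\end{proof}

\paragraph{Step 6: Storing the approximation.}
Storing Taylor coefficients alone would lose a logarithmic factor. We recover it with the cache of \cite{y17b}, which is small enough to be copied for every output.

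Extend $f\in B$ to $\mathbb R^d$ with H\"older norm $O(1)$. Let $T+1\ge2$ be a power of two, to be specified. For $\tau=0,\ldots,2d$ and $x\in[0,1]^d$, write
$$Tx_i+\frac{\tau}{2d+1}=a_i+\xi_i,\qquad a_i\in\{0,\ldots,T\},\quad\xi_i\in[0,1),\quad i=1,\ldots,d.$$
Let $\Omega_\tau$ be the set of $x$ for which all $\xi_i<1-\frac1{2d+1}$. Each coordinate of $x$ violates this condition for exactly one $\tau$. Hence every $x$ lies in at least $d+1$ of the $2d+1$ sets $\Omega_\tau$. By Lemma \ref{l:elem}(a), a network of size $O(\log(T+1))$ computes on $\Omega_\tau$ the vector $\xi$ and the binary digits of the address $a=(a_1,\ldots,a_d)$.

On the cell with shift $\tau$ and address $a$, Taylor's formula gives
$$f(x)=p_{\tau,a}(\xi)+T^{-r}g_{\tau,a}(\xi).$$
Here $p_{\tau,a}$ is a polynomial of degree less than $r$ with coefficients $O(1)$, and $g_{\tau,a}\in C_0B$ with $C_0=C_0(r,d)$. By the theorem of Kolmogorov and Tikhomirov \cite{kt}, $B$ has a uniform $\eta$-net with $\exp(O(\eta^{-d/r}))$ elements. So there is a cache $\Gamma\subset C_0B$, independent of $f$ and with $|\Gamma|\le q$, that approximates every function of $C_0B$ with error $O((\log q)^{-r/d})$.

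The \emph{record} of a cell lists the coefficients of $p_{\tau,a}$, rounded to accuracy $M^{-2r/d}$, and the index of an element of $\Gamma$ nearest to $g_{\tau,a}$. It fits into $\beta\asymp\log q$ bits, where we take $\beta$ to be a power of two. For large $q$ we have $\beta\le q$. Choose $T$ maximal subject to $(T+1)^d\beta\le Mm_s$. Then
$$T^d\asymp M^2/\log q.$$

From $x\in\Omega_\tau$ and the correct record, a network of size $O(q^2)$ evaluates the approximation, as follows. It unpacks the record by Lemma \ref{l:elem}(a). It evaluates the rounded polynomial to accuracy $M^{-2r/d}$, using that a product of bounded numbers can be computed to accuracy $\eta$ with size $O(\log(1/\eta))$ \cite{y17a}. It evaluates each element of $\Gamma$ by piecewise linear interpolation on a grid with about $q$ nodes; this has size $O(q)$ and error $O(q^{-\min(r,1)/d})$. It then selects the required element by Lemma \ref{l:elem}(c). The total error is
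\begin{equation}\label{eq:err}
O\big(M^{-2r/d}+T^{-r}(\log q)^{-r/d}\big)=O(M^{-2r/d}).
\end{equation}

The full network contains one memory from Lemma \ref{l:mem} for each $\tau$, followed by $K$ output modules. The $i$-th module reads $x$ and the $i$-th outputs of the $2d+1$ memories, performs the $2d+1$ evaluations, and returns their median. If the module has no faults and receives the correct record for every $\tau$ with $x\in\Omega_\tau$, its error is bounded by \eqref{eq:err}. Consequently, for every $x\in[0,1]^d$,
\begin{equation}\label{eq:final}
\begin{gathered}
\text{in any run with $\varphi<k_s$ faults, all but at most $A^s\varphi$}\\
\text{of the $K$ outputs are within $O(M^{-2r/d})$ of $f(x)$.}
\end{gathered}
\end{equation}
Since $A^s\varphi<K/100$, the median of the outputs obeys the same bound.

The architecture does not depend on $f$ and has size $O(M)$. Given a large $W$, take the largest power of two $q$ for which this size bound does not exceed $W$. Then $M\asymp W$ and $k_s\asymp W^{1-4/(s+3)}$. By the choice of $s$, we have $k_s>W^{1-\delta}$ for large $W$. This proves Theorem \ref{th:main}.

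\section{Proofs of Corollary \ref{cor} and Theorems \ref{th:lower} and \ref{th:del}}\label{sec:rest}

\paragraph{The bound without faults.}
Let the depth of an architecture be the length of its longest path. A ReLU architecture with one output, $W$ weights and depth $L$ has VC-dimension $O(\min(W^2,WL\ln W))$ \cite{bhlm}. The same bound holds with a median readout. Indeed, the median of outputs $o_i$ is positive exactly when at least a certain number $t$ of them are. For finitely many inputs and weight vectors this is equivalent, when $\mu$ is large, to
$$\sum_i\big(\sigma(\mu o_i)-\sigma(\mu o_i-1)\big)-t+\tfrac12>0,$$
and this test adds $O(W)$ weights and $O(1)$ to the depth.

Sums of disjoint bumps show that functions from $B$ take the values $\pm cn^{-r}$, with any prescribed signs, on a grid of $n^d$ points. An architecture that approximates $B$ with error less than $cn^{-r}$ shatters this grid. Hence, as in \cite{y17a}, an architecture with at most $W$ weights and depth at most $L$, where $W\ge2$ and $L\ge1$, has error
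\begin{equation}\label{eq:vc}
\epsilon\ge c\min(W^2,\ WL\ln W)^{-r/d}.
\end{equation}

\paragraph{Proof of Corollary \ref{cor}.}
The upper bound is Theorem \ref{th:main} with $\delta/(1+\delta)$ in place of $\delta$. The lower bound follows from \eqref{eq:vc} and from the fact that, if $W\le k$, all outputs can be faulty.

\paragraph{Proof of Theorem \ref{th:lower}.}
For the first bound we use Valiant's depth reduction \cite{valiant}. Put $m=\lceil\log_2(W+1)\rceil$, so that $2^m\le2W$. Label each unit by the length of the longest path ending in it, written with $m$ bits. Classify the connections by the most significant bit in which the labels of their ends differ. The $j=\lfloor km/W\rfloor$ smallest of the $m$ classes contain at most $k$ connections. Let the adversary set their weights to zero.

After the corresponding $j$ bits are erased, the labels still increase strictly along every remaining connection. So the remaining architecture has depth less than $2^{m-j}\le4W^{1-k/W}$. It does not depend on $f$, and \eqref{eq:vc} applies to it.

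Now take a layered architecture. If two consecutive layers are joined by at most $k$ connections, deleting them makes the outputs constant, and the error for $f(x)=x_1$ is at least $\frac12$. Otherwise the depth is at most $W/(k+1)$, and \eqref{eq:vc} gives the second bound.

\paragraph{Proof of Theorem \ref{th:del}.}
Take the network of Step 6, with outputs $o_1,\ldots,o_K$. Add the hidden units
$$p_i^\pm=\sigma\big(1-\sigma(1\mp o_i)\big)$$
and the single output $\frac1K\sum_i(p_i^+-p_i^-)$. The size remains $O(M)$, and we choose $q$ as before. Without deletions, $p_i^+-p_i^-$ is the projection of $o_i$ onto $[-1,1]$. Under arbitrary deletions we still have $p_i^\pm\in[0,1]$, so the $i$-th term of the sum stays in $[-1,1]$.

If $k<k_s$, then by \eqref{eq:final} all but at most $A^sk$ terms are within $O(W^{-2r/d})$ of $f(x)$. The error is then $O(W^{-2r/d}+k/K)$. If $k\ge k_s$, the error is at most $2\le2k/k_s$. Since $K\ge k_s>W^{1-\delta}$, the upper bound follows, with the same network for all $k$.

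For the lower bound, the term $W^{-2r/d}$ comes from \eqref{eq:vc}. Suppose that a network approximates $f(x)=x_1$ with error $\epsilon<\frac12$ under any $k$ or fewer deletions. The difference of its values at $(1,0,\ldots,0)$ and at the origin lies in $[1-2\epsilon,1+2\epsilon]$, both before and after deletions. This difference is a sum of at most $W$ contributions, one for each connection entering the output unit. Deleting the $k$ largest contributions, or all of them if there are fewer than $k$, lowers the sum by at least $(1-2\epsilon)k/W$. Hence $4\epsilon\ge(1-2\epsilon)k/W$, which gives $\epsilon\ge k/(6W)$.

\begin{thebibliography}{99}

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

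\bibitem{dhm} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{emg} E.~M. El~Mhamdi and R.~Guerraoui. When neurons fail. In \emph{Proc. IPDPS}, 2017.

\bibitem{gacs} P.~G\'acs. Reliable computation with cellular automata. \emph{J. Comput. System Sci.}, 32, 1986.

\bibitem{gs} A.~G\'al and M.~Szegedy. Fault tolerant circuits and probabilistically checkable proofs. In \emph{Proc. Structure in Complexity Theory}, 1995.

\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2), 1959.

\bibitem{lsyz} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.

\bibitem{manita} O.~A. Manita, M.~A. Peletier, J.~W. Portegies, J.~Sanders, and A.~Senen-Cerda. Universal approximation in dropout neural networks. \emph{J. Mach. Learn. Res.}, 23, 2022.

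\bibitem{marino} L.~R. Marino. General theory of metastable operation. \emph{IEEE Trans. Computers}, C-30, 1981.

\bibitem{vn} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.

\bibitem{pk} D.~S. Phatak and I.~Koren. Complete and partial fault tolerance of feedforward neural nets. \emph{IEEE Trans. Neural Networks}, 6, 1995.

\bibitem{pip} N.~Pippenger. On networks of noisy gates. In \emph{Proc. FOCS}, 1985.

\bibitem{siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{ss} M.~Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem{spielman} D.~A. Spielman. Highly fault-tolerant parallel computation. In \emph{Proc. FOCS}, 1996.

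\bibitem{valiant} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{Proc. MFCS}, 1977.

\bibitem{yao} J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

\bibitem{y17a} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{y17b} D.~Yarotsky. Quantified advantage of discontinuous weight selection in approximations with deep neural networks. arXiv:1705.01365, 2017.

\bibitem{y18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Proc. COLT}, 2018.

\bibitem{yz} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Proc. NeurIPS}, 2020.

\end{thebibliography}

\end{document}
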